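# The optimal asymptotic variance of Hybrid Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Slice Sampling is no better than Ideal Slice Sampling when its on-slice kernels are reversible and positive. We determine how much better it can be when these kernels are merely invariant, and may also carry auxiliary variables and change with time. If the ideal sampler has integrated autocorrelation time $\tau(f)$, then no hybrid scheme goes below $(\tau(f)-1)/2$. For every target, a single hybrid scheme attains this value for all square-integrable $f$ simultaneously. The lower bound follows from a sharp finite-time inequality, which also transfers spectral gaps and weak Poincaré inequalities from any hybrid scheme to the ideal sampler. We apply the results to lifted Metropolis algorithms and to Gaussian targets.

## 1 Introduction

Consider the problem of sampling from a probability measure
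$$\pi(dx)=c^{-1}\varpi(x)\,\nu(dx)$$
on a space $\mathsf G$, where $\nu$ is a $\sigma$-finite reference measure and $\varpi:\mathsf G\to(0,\infty)$ has finite integral $c$. Slice sampling [Ne03] works with the slices $\mathsf G(t)=\{\varpi>t\}$ and the normalized restrictions $\nu_t$ of $\nu$ to them. Given $\nu_t$-invariant *on-slice kernels* $H_t$, it moves from a state $x$ as follows.

> **Algorithm 1.**
> 1. Draw a height $T$ uniformly from $(0,\varpi(x))$.
> 2. Draw the next state from $H_T(x,\cdot)$.

The choice $H_t(x,\cdot)=\nu_t$ gives *Ideal Slice Sampling*, whose kernel we denote by $U$. A general choice gives *Hybrid Slice Sampling*.

Power, Rudolf, Sprungk and Wang [PRSW] study the hybrid sampler as an approximation of the ideal one. They show that $U$ dominates it if the $H_t$ are reversible and positive, and they quantify the loss by weak Poincaré inequalities. They also identify Metropolis algorithms with $\nu$-reversible proposals as hybrid samplers.

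Algorithm 1 is valid as soon as the $H_t$ are invariant, and this freedom is used in practice. Overrelaxed and reflective slice samplers [Ne03] and lifted Metropolis algorithms [Gu98, DHN00] give up positivity or reversibility in order to suppress random walk behaviour. In general, non-reversibility can reduce a relaxation time to its square root and an asymptotic variance to zero, and Dirichlet forms detect neither effect. We therefore ask: *how good is the best Hybrid Slice Sampler?*

We allow arbitrary invariant on-slice kernels, auxiliary variables such as velocities, and dependence on time. Theorem 3 shows that the smallest achievable asymptotic variance of a function $f$ is exactly
$$\tfrac12\big(\operatorname{var}(U,f)-\operatorname{Var}_\pi(f)\big), \tag{1}$$
and that one scheme achieves it for all $f\in L^2(\pi)$ at once. No symmetry, smoothness or spectral gap is assumed. Thus the autocorrelation time of the ideal sampler can always be halved, and essentially no more than halved. Theorem 4 gives a finite-time bound, which rules out a square-root speed-up over $U$.

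*Outline.* Section 2 collects notation and two tools. Section 3 states and proves the comparison results. Section 4 treats lifted Metropolis algorithms and Gaussian targets. For the latter, reversible kernels fall short of (1), while an explicit non-reversible one attains it for the potential.

### 1.1 Related work

Comparisons of hybrid and ideal samplers with reversible inner kernels appear in [ALV18, RU18, LR24, QJW, PRSW, GRW26a]. The closest result to ours is the Dirichlet form bound $\mathcal E(H,f)\le2\,\mathcal E(U,f)$, which follows from [ALV18, Theorem 25]; see [QJW, Proposition 7]. For a reversible, time-homogeneous sampler it implies that (1) is a lower bound. That deduction needs reversibility and does not address attainment. The spectral gap comparisons in [KJQ26] impose a contraction condition on the inner kernels, which we do not need. To our knowledge, the general lower bound, its finite-time form and its attainment for every target are new.

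The square-root limit for general lifts is due to [CLP99] and [EL24], and [GRW26b] studies its subgeometric counterpart. Lifted samplers are compared with their own reversible versions in [AL21] and [GM24], which give upper bounds on their asymptotic variance.

Our lower bound combines a Cramér–Rao argument with a forward-backward decomposition in the spirit of Lyons and Zheng [LZ88]. The optimal scheme borrows the idea of the Nosé–Hoover thermostat [Ho85], in which an additional variable records an accumulated error and pushes against it.

## 2 Preliminaries

All state spaces are standard Borel. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0(\pi)$ for the centred functions. We set $\|f\|_{\rm osc}=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$ and, for a random variable, $\|Y\|_2=(\mathbb EY^2)^{1/2}$. For a process $(X_k)$ put $S_n(f)=\sum_{k=0}^{n-1}f(X_k)$.

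If $(X_k)$ is a stationary chain with $\pi$-invariant kernel $P$, its Dirichlet form and asymptotic variance are
$$\mathcal E(P,f)=\langle f,(\mathrm{Id}-P)f\rangle=\tfrac12\|f(X_1)-f(X_0)\|_2^2,\qquad \operatorname{var}(P,f)=\limsup_{n\to\infty}\frac{\operatorname{Var}S_n(f)}n .$$
The integrated autocorrelation time is $\operatorname{var}(P,f)/\operatorname{Var}_\pi(f)$. If $P$ is reversible and $f\in L^2_0(\pi)$ has spectral measure $e_f$, then, with values in $[0,\infty]$,
$$\|f\|_{-1,P}^2:=\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E(P,g)\}=\int\frac{e_f(d\lambda)}{1-\lambda},\qquad \operatorname{var}(P,f)=2\|f\|_{-1,P}^2-\|f\|^2; \tag{2}$$
see [KV86].

We use two tools, both proved in Appendix A. The first is a standard resolvent estimate, cf. [KLO12], and does not need reversibility.

**Lemma 1.** *Let $P$ be $\pi$-invariant and $r\in L^2(\pi)$. If $|\langle r,F\rangle|\le\theta\,\mathcal E(P,F)^{1/2}$ for all $F\in L^2(\pi)$, then the stationary chain satisfies $\|S_n(r)\|_2\le3\theta\sqrt n$ for all $n$.*

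The second is a non-asymptotic instance of the moment matching estimates of Chen and Niles-Weed [CN22]. Here $W_2$ is the quadratic Wasserstein distance between laws.

**Lemma 2.** *Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $\eta$ be an independent centred random vector with $|\eta|\le b\le L$. Then $W_2(LZ-\eta,\,LZ+\eta)\le3b^3/L^2$.*

## 3 Hybrid schemes and Ideal Slice Sampling

Let $m(t)=\nu(\mathsf G(t))\le c/t$. Heights with $m(t)=0$ almost surely do not occur. State and height have the joint law
$$\bar\pi(dx,dt)=c^{-1}\mathbf 1_{\{0<t<\varpi(x)\}}\,\nu(dx)\,dt=c^{-1}m(t)\,\nu_t(dx)\,dt .$$

**Ideal setting.** For $(X,T)\sim\bar\pi$ we have $Ug(X)=\mathbb E[\nu_T(g)\mid X]$. Hence $U$ is self-adjoint, $0\le U\le \mathrm{Id}$, and
$$\langle g,Ug\rangle=\mathbb E[\nu_T(g)^2],\qquad \mathcal E(U,g)=c^{-1}\int m(t)\operatorname{Var}_{\nu_t}(g)\,dt. \tag{3}$$
We abbreviate $\|f\|_{-1}=\|f\|_{-1,U}$. For $f\in L^2_0(\pi)$, the quantity (1) equals
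$$v_\star(f):=\|f\|_{-1}^2-\|f\|^2=\int\frac{\lambda}{1-\lambda}\,e_f(d\lambda)\in[0,\infty].$$

**Hybrid setting.** An *on-slice family* consists of $\nu_t$-invariant Markov kernels $H_t$ on $\mathsf G(t)$ that are jointly measurable in $(t,x)$. A *plain hybrid sampler* iterates Algorithm 1 with one such family, and we denote its kernel by $H$. A *hybrid scheme* has two further freedoms.

- It may be *lifted*: $(\mathsf G,\nu)$ is replaced by $(\mathsf G\times\mathsf Z,\nu\otimes\rho)$ for a probability space $(\mathsf Z,\rho)$, and $\varpi$ depends on the first coordinate only.
- It may use a different family at each step $k$, with resulting kernel $H^{(k)}$.

Schemes start from the invariant law. We denote the states by $X_0,X_1,\dots$ and the heights by $T_1,T_2,\dots$. By invariance,
$$(X_{k-1},T_k)\sim\bar\pi\qquad\text{and}\qquad(X_k,T_k)\sim\bar\pi . \tag{4}$$

A lift is itself a slice sampling problem, and its ideal kernel acts as $U$ on functions of the first coordinate. So $\mathcal E(U,f)$, $e_f$ and $v_\star(f)$ are unchanged by lifting, and it suffices to prove lower bounds for schemes that are not lifted.

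### 3.1 Comparison results

**Theorem 3.** *For every target $\pi$ and reference measure $\nu$ the following hold.*

*(i) Every hybrid scheme satisfies $\liminf_n n^{-1}\operatorname{Var}S_n(f)\ge v_\star(f)$ for all $f\in L^2_0(\pi)$.*

*(ii) There is one hybrid scheme such that*
$$\lim_{n\to\infty}n^{-1}\operatorname{Var}S_n(f)=v_\star(f)\qquad\text{for all }f\in L^2_0(\pi).$$

*(iii) If $\nu$ is atomless, then $\inf_H\operatorname{var}(H,f)=v_\star(f)$ for each $f\in L^2_0(\pi)$, where the infimum is over plain hybrid samplers.*

Informally, the two terms in $\operatorname{var}(U,f)=\|f\|_{-1}^2+v_\star(f)$ are the noise from the draws on the slices and the noise from the heights. On-slice kernels can remove all of the first and none of the second. For constant $\varpi$, part (ii) gives averages with variance $o(1/n)$ for every $f\in L^2$, a property known for scrambled nets [Ow97].

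Parts (ii) and (iii) are existence results. Like $U$ itself, the kernels we construct require exact knowledge of the measures $\nu_t$.

Part (i) is the limit of a finite-time inequality.

**Theorem 4.** *For every hybrid scheme, $n\ge1$, $f\in L^2_0(\pi)$ and real $a_0,\dots,a_n$ with sum one,*
$$\operatorname{Var}\Big(\sum_{j=0}^na_jf(X_j)\Big)\ge\langle f,R_nf\rangle,\qquad R_n:=U\big(U+n(\mathrm{Id}-U)\big)^{-1}.$$

**Corollary 5.** *Given a hybrid scheme, write $H_{1:n}=H^{(1)}\cdots H^{(n)}$.*

*(i) For all $g\in L^2(\pi)$ we have $\|g(X_n)-g(X_0)\|_2^2\le4n\,\mathcal E(U,g)$.*

*(ii) If $\|H_{1:n}f\|\le r\|f\|$ on $L^2_0(\pi)$ for some $n$ and some $r<1$, then the spectral gap $\gamma$ of $U$ satisfies*
$$\gamma\ge\frac{1-r}{1-r+n(1+r)} .$$

*(iii) If $\|H_{1:n}f\|^2\le\alpha(n)\|f\|_{\rm osc}^2$ for all $n$ and all bounded $f\in L^2_0(\pi)$, then for the same $n$ and $f$ we have the weak Poincaré inequality*
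$$\|f\|^2\le4n\,\mathcal E(U,f)+\alpha(n)\|f\|^2_{\rm osc}.$$

*Proof.* Theorem 4 with $a_0=a_n=\frac12$ gives
$$\langle f,H_{1:n}f\rangle\ge\langle f,(2R_n-\mathrm{Id})f\rangle\ge\|f\|^2-2n\,\mathcal E(U,f),$$
where we used $\mathrm{Id}-R_n\le n(\mathrm{Id}-U)$. This proves (i). Together with $2\langle f,H_{1:n}f\rangle\le\|f\|^2+\|H_{1:n}f\|^2$, it proves (iii). Taking the supremum over unit vectors in the first inequality yields $r\ge(1-\gamma-n\gamma)/(1-\gamma+n\gamma)$, which rearranges to (ii). ∎

For example, if some hybrid scheme halves all $L^2_0$ norms in $n$ steps, then $1/\gamma\le3n+1$.

Polynomial rates transfer as well. A positive reversible kernel that satisfies $\|f\|^2\le s\,\mathcal E(P,f)+c_0s^{-\beta}\|f\|^2_{\rm osc}$ for all $s>0$ has $\|P^nf\|^2\le c_0(1+\beta)^{1+\beta}n^{-\beta}\|f\|^2_{\rm osc}$ [ALPW22]. By (iii), no hybrid scheme has a better polynomial exponent than $U$.

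### 3.2 Proof of Theorem 4 and Theorem 3(i)

**Proposition 6.** *Let $(X,T)\sim\bar\pi$ and let $h(T)$ be square-integrable. Put $u(X)=\mathbb E[h(T)\mid X]$ and $\sigma^2=\|h(T)-u(X)\|_2^2$. In the setting of Theorem 4,*
$$\langle f,u\rangle^2\le\big(\|u\|^2+n\sigma^2\big)\operatorname{Var}\Big(\sum_{j=0}^na_jf(X_j)\Big).$$

*Proof.* Let $\xi_k=h(T_k)-u(X_{k-1})$ and $\xi_k'=h(T_k)-u(X_k)$. For every $j\in\{0,\dots,n\}$, telescoping gives
$$\Lambda:=u(X_0)+\sum_{k=1}^n\xi_k=u(X_j)+\sum_{k\le j}\xi_k'+\sum_{k>j}\xi_k .$$
The $\xi_k$ are martingale differences. Hence $\|\Lambda\|_2^2=\|u\|^2+n\sigma^2$, and $\mathbb E[\xi_kf(X_j)]=0$ for $k>j$.

For $k\le j$, the Markov property gives $\mathbb E[\xi'_kf(X_j)]=\mathbb E[\xi_k'F(X_k)]$ with $F(X_k)=\mathbb E[f(X_j)\mid X_k]$. This vanishes because $\mathbb E[\xi_k'\mid X_k]=0$ by (4).

Thus $\mathbb E[\Lambda f(X_j)]=\langle f,u\rangle$ for every $j$. Multiply by $a_j$, sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

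To prove Theorem 4, take $g=(U+n(\mathrm{Id}-U))^{-1}f$ and $h(t)=\nu_t(g)$. Then $u=Ug$, and $\sigma^2=\langle g,(U-U^2)g\rangle$ by (3). Both $\langle f,u\rangle$ and $\|u\|^2+n\sigma^2$ therefore equal $\langle f,R_nf\rangle$, which proves the claim.

With equal weights we obtain
$$\frac{\operatorname{Var}S_{n+1}(f)}{n+1}\ge\int\frac{(n+1)\lambda}{\lambda+n(1-\lambda)}\,e_f(d\lambda),$$
and Fatou's lemma proves Theorem 3(i). ∎

**Remark 7.** Tilting $\bar\pi$ by a function of $t$ leaves every $\nu_t$ unchanged, so the same on-slice kernels serve the tilted target. For bounded centred $h$, the variable $\Lambda$ is the score of the whole path under this tilt. The proof applies to any data augmentation algorithm whose latent variable is drawn exactly. It does need fresh heights, and so does not cover the persistent acceptance variable of [Ne20].

### 3.3 Proof of Theorem 3(ii) and (iii)

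By part (i) we need only treat functions with $\|f\|_{-1}<\infty$. We split $S_n(f)$ into a martingale with variance close to $nv_\star(f)$, a nearly telescoping sum, and a third sum that the on-slice kernels are designed to suppress.

**Step 1: rounding the heights.** Fix $\delta\in(0,1]$ and put $q=1+\delta^2$. Let $J=\{i\in\mathbb Z:m(q^i)>0\}$, and for $i\in J$ write $\mathsf G_i=\mathsf G(q^i)$ and $\mu_i=\nu_{q^i}$.

Given $(x,t)$, let $i$ be the integer with $q^{i-1}<t\le q^i$. The *level* of $(x,t)$ is $i$ if $i\in J$ and $x\in\mathsf G_i$, and is $\dagger$ otherwise. If $(X,T)\sim\bar\pi$ has level $I$, then
$$\mathbb P(I=i,\,X\in dx)=w_i\,\mu_i(dx),\qquad w_i=c^{-1}(q^i-q^{i-1})\,m(q^i).$$

Any $\mu_i$-invariant kernels $K_i$ on $\mathsf G_i$ define an on-slice family: apply $K_i$ at level $i$ and stay put at level $\dagger$. This preserves $\nu_t$ because $\mathsf G_i\subseteq\mathsf G(t)$. We use only such families, and write $I_k$ for the level of $(X_{k-1},T_k)$.

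Let $\mathcal W$ be the Hilbert space of sequences $\varphi=(\varphi_i)_{i\in J}$ with $\varphi_i\in L^2_0(\mu_i)$ and $\|\varphi\|^2=\sum_iw_i\,\mu_i(\varphi_i^2)<\infty$. We set $\varphi_\dagger=0$. Define $D:L^2(\pi)\to\mathcal W$ by $(Dg)_i=g-\mu_i(g)$. Its adjoint is given by $D^*\varphi(X)=\mathbb E[\varphi_I(X)\mid X]$. Finally, put
$$\varepsilon_f(g)=\big(\|f\|_{-1}^2-2\langle f,g\rangle+\mathcal E(U,g)\big)^{1/2}.$$
This is continuous in $g\in L^2(\pi)$ and has infimum zero by (2).

**Lemma 8.** *There is a unique $\varphi^f$ in the closure of the range of $D$ with $D^*\varphi^f=f$. For all $g\in L^2(\pi)$,*
$$\|f\|_{-1}^2\le\|\varphi^f\|^2\le q\|f\|_{-1}^2,\qquad\|\varphi^f-Dg\|\le\delta\|f\|_{-1}+\varepsilon_f(g).$$

*Proof.* The function $\chi(t)=\min_a\int_{\mathsf G(t)}(g-a)^2d\nu$ is non-increasing, and it equals $m(t)\operatorname{Var}_{\nu_t}(g)$ when $m(t)>0$. We have $\|Dg\|^2=c^{-1}\sum_i(q^i-q^{i-1})\chi(q^i)$, and $\chi(qt)\le\chi(q^i)\le\chi(t)$ for $t\in(q^{i-1},q^i]$. So (3) gives
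$$q^{-1}\mathcal E(U,g)\le\|Dg\|^2\le\mathcal E(U,g). \tag{5}$$
Hence $|\langle f,g\rangle|\le\sqrt q\,\|f\|_{-1}\|Dg\|$. The Riesz representation theorem provides $\varphi^f$ and the upper bound on its norm.

The lower bound follows from $2\langle f,g\rangle-\mathcal E(U,g)\le2\langle\varphi^f,Dg\rangle-\|Dg\|^2\le\|\varphi^f\|^2$. Finally,
$$\|\varphi^f-Dg\|^2=\|\varphi^f\|^2-2\langle f,g\rangle+\|Dg\|^2\le\delta^2\|f\|_{-1}^2+\varepsilon_f(g)^2.\qquad∎$$

**Step 2: decomposing the sum.** For $\varphi\in\mathcal W$, let $\varphi_k^-=\varphi_{I_k}(X_{k-1})$ and $\varphi_k^+=\varphi_{I_k}(X_k)$ be its values before and after the $k$th move. Put
$$\Sigma_n(\varphi)=\tfrac12\sum_{k=1}^n(\varphi_k^-+\varphi_k^+),\qquad\Delta_n(\varphi)=\tfrac12\sum_{k=1}^n(\varphi_k^--\varphi_k^+).$$
Then
$$S_n(f)=M_n+\Delta_n(\varphi^f)+\Sigma_n(\varphi^f),\qquad M_n=\sum_{k=1}^n\big(f(X_{k-1})-(\varphi^f)_k^-\big). \tag{6}$$
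Since $D^*\varphi^f=f$, the process $M_n$ is a martingale. Its increments have variance
$$\|\varphi^f\|^2-\|f\|^2\in\big[v_\star(f),\ v_\star(f)+\delta^2\|f\|_{-1}^2\big]. \tag{7}$$

Next, $\Delta_n(Dg)=\frac12(g(X_0)-g(X_n))$. Corollary 5(i) and (5) give $\|\Delta_n(\varphi)\|_2\le\sqrt{2n}\,\|\varphi\|$ on the range of $D$, and by continuity on its closure. So for every $g\in L^2(\pi)$,
$$\|\Delta_n(\varphi^f)\|_2\le\|g\|+\sqrt{2n}\,\|\varphi^f-Dg\|. \tag{8}$$

**Step 3: the on-slice kernels.** We would like to have $\varphi_k^+=-\varphi_k^-$. This is impossible unless $\varphi_i$ has a symmetric law under $\mu_i$. Instead we store the discrepancy in a Gaussian variable of large variance.

Fix a finite measurable partition $\mathcal P$ of $\mathsf G$, and a finite set $J_0\subseteq J$ with $\sum_{i\notin J_0}w_i\le\delta^2$. Let $\mathcal W_0$ consist of those $\varphi\in\mathcal W$ for which every $\varphi_i$ is constant on the cells of $\mathcal P$ and $\varphi_i=0$ for $i\notin J_0$. This space has finite dimension $N$.

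Collect an orthonormal basis of $\mathcal W_0$ into $\mu_i$-centred functions $\eta_i:\mathsf G_i\to\mathbb R^N$, and choose $b\ge1$ with $|\eta_i|\le b$ for all $i$. (If $\mathcal W_0=\{0\}$, take $N=1$ and $\eta=0$.) Set $\eta_\dagger=0$ and
$$L=100\,b^3/\delta^2,\qquad p=(b/L)^3 .$$

We make the following assumption, to be verified in Steps 4 and 5. The constants $L$ and $p$ do not depend on the objects it provides.

**Assumption A.** *There are a $\sigma$-algebra $\mathcal F\supseteq\mathcal P$ of measurable sets and a measurable map $z:\mathsf G\to\mathbb R^N$ such that, under every $\mu_i$, the map $z$ is standard Gaussian and independent of $\mathcal F$.*

For $i\in J$, take a $W_2$-optimal coupling of the laws of $Lz-\eta_i$ and $Lz+\eta_i$ under $\mu_i$. Define a kernel $C_i$ on $\mathsf G_i$ as follows.

1. Given $x$, set $s=Lz(x)-\eta_i(x)$.
2. Draw $s'$ from the coupling, conditionally on its first component being $s$.
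3. Draw the new state from $\mu_i$ conditioned on $Lz+\eta_i=s'$.

By construction $C_i$ preserves $\mu_i$. We use $K_i=(1-p)C_i+p\,\mu_i$, realized with independent Bernoulli($p$) variables $B_k$, where $B_k=1$ selects $\mu_i$. Let $\mathcal W_{\mathcal F}\supseteq\mathcal W_0$ be the closed subspace of those $\varphi$ whose components are $\mathcal F$-measurable.

**Proposition 9.** *Under Assumption A, the resulting plain hybrid sampler $H$ satisfies, for all $\varphi\in\mathcal W$ and $n\ge1$,*
$$\|\Sigma_n(\varphi)\|_2\le(L+\delta\sqrt n)\,\|\varphi\|+\sqrt n\,\operatorname{dist}(\varphi,\mathcal W_0)+4\sqrt{n/p}\,\operatorname{dist}(\varphi,\mathcal W_{\mathcal F}).$$

*Proof.* We begin with a general estimate. Let $Y_k=y(I_k,B_k,X_{k-1},X_k)$ be square-integrable, with $Y_1=0$ on $\{I_1=\dagger\}$ and $\mathbb E[Y_1\mid I_1]=0$. We claim that
$$\Big\|\sum_{k=1}^nY_k\Big\|_2\le\begin{cases}4\sqrt{n/p}\,\|Y_1\|_2&\text{in general},\\[2pt] 4\sqrt n\,\|Y_1\|_2&\text{if }Y_1=0\text{ on }\{B_1=0\}.\end{cases} \tag{9}$$

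Put $r(X_0)=\mathbb E[Y_1\mid X_0]$. For $F\in L^2(\pi)$, the conditions on $Y_1$ give $\langle r,F\rangle=\mathbb E[Y_1(DF)_1^-]$. In absolute value this is at most $\|Y_1\|_2\|DF\|$. In the second case it is at most $\sqrt p\,\|Y_1\|_2\|DF\|$, since $B_1$ is independent of $(X_0,I_1)$.

The moves with $B_1=1$ alone show that $\mathcal E(H,F)\ge p\|DF\|^2$. Lemma 1 therefore bounds $\|S_n(r)\|_2$ by $3\sqrt{n/p}\,\|Y_1\|_2$ and $3\sqrt n\,\|Y_1\|_2$, respectively. The martingale $\sum_k(Y_k-r(X_{k-1}))$ has norm at most $\sqrt n\,\|Y_1\|_2$. This proves (9).

Now decompose $\varphi$ orthogonally along $\mathcal W_0$, $\mathcal W_{\mathcal F}\ominus\mathcal W_0$ and $\mathcal W\ominus\mathcal W_{\mathcal F}$. By linearity we may treat the three parts separately.

*The part in $\mathcal W_0$.* By scaling, let $\varphi=a\cdot\eta$ with $|a|=1$. Put
$$d_k=a\cdot\big[(Lz+\eta_{I_k})(X_k)-(Lz-\eta_{I_k})(X_{k-1})\big],$$
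so that
$$2\Sigma_n(\varphi)=\sum_{k=1}^nd_k-L\,a\cdot\big(z(X_n)-z(X_0)\big).$$
We have $d_1=0$ on $\{I_1=\dagger\}$. Also $\mathbb E[d_1\mid I_1,B_1]=0$, because given $I_1=i$ and $B_1$ both $X_0$ and $X_1$ have law $\mu_i$. Lemma 2 and a direct computation give, respectively,
$$\|d_1\mathbf 1_{\{B_1=0\}}\|_2\le3b^3/L^2,\qquad\|d_1\mathbf 1_{\{B_1=1\}}\|_2^2\le2p(L^2+b^2)\le4pL^2 .$$
Applying the two cases of (9) yields
$$\Big\|\sum_{k=1}^nd_k\Big\|_2\le\sqrt n\Big(\frac{12b^3}{L^2\sqrt p}+8L\sqrt p\Big)=20\sqrt{nb^3/L}=2\delta\sqrt n .$$

It remains to bound the boundary term. The measure $\nu$ restricted to a shell $\{q^i<\varpi\le q^{i+1}\}$ is the difference of its restrictions to $\mathsf G(q^i)$ and $\mathsf G(q^{i+1})$. So $z$ is standard Gaussian under normalized $\nu$ on every shell of positive measure. As $\varpi$ varies by a factor of at most $q$ on a shell, $\|a\cdot z\|^2\le q\le 2$.

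We use this through Theorem 4. Let $g$ be the centred version of $a\cdot z$, so that $\|g(X_n)-g(X_0)\|_2^2\le4\langle g,(\mathrm{Id}-R_n)g\rangle\le4\|g\|^2$. If $z$ is also standard Gaussian under $\pi$, then $\|g\|=1$. **We include this in Assumption A**, and verify it with the rest in Steps 4 and 5. The boundary term then has norm at most $2L$, and $\|\Sigma_n(\varphi)\|_2\le L+\delta\sqrt n$.

*The part in $\mathcal W_{\mathcal F}\ominus\mathcal W_0$.* Here $\mathbb E_{\mu_i}[\varphi_i\mid z,\eta_i]=0$ for every $i$. For $i\in J_0$ this holds because $\varphi_i$ has mean zero on each cell of $\mathcal P$ and $z$ is independent of $\mathcal F$. For $i\notin J_0$ it holds because $\eta_i=0$, while $\varphi_i$ is centred and independent of $z$.

It follows that $K_i\varphi_i=0$, so the $\varphi_k^+$ are martingale differences. Moreover, $K_iF$ is a function of $Lz-\eta_i$ for every $F$, so $\mu_i(\varphi_i\,K_iF)=0$. For $k<l$ and $F(X_k)=\mathbb E[\varphi_l^-\mid X_k]$, we obtain
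$$\mathbb E[\varphi_k^-\varphi_l^-]=\sum_iw_i\,\mu_i(\varphi_i\,K_iF)=0 .$$
Both $(\varphi_k^+)$ and $(\varphi_k^-)$ are thus orthogonal sequences, and $\|\Sigma_n(\varphi)\|_2\le\sqrt n\,\|\varphi\|$.

*The part in $\mathcal W\ominus\mathcal W_{\mathcal F}$.* Apply the first case of (9) to $Y_k=\frac12(\varphi_k^-+\varphi_k^+)$. ∎

If $g$ is constant on the cells of $\mathcal P$, then $\operatorname{dist}(Dg,\mathcal W_0)\le\delta\|g\|_\infty$ by the choice of $J_0$. For such $g$, combining (6), (8), Lemma 8 and Proposition 9 gives
$$\|S_n(f)-M_n\|_2\le2L\|f\|_{-1}+\|g\|_\infty+\sqrt n\,\Big[3\varepsilon_f(g)+\delta\big(4\|f\|_{-1}+\|g\|_\infty\big)+\frac{4}{\sqrt p}\operatorname{dist}(\varphi^f,\mathcal W_{\mathcal F})\Big]. \tag{10}$$

**Step 4: proof of Theorem 3(ii).** Lift by $\mathsf Z=\mathbb R^{\mathbb N}$ with the standard Gaussian product measure. Let $\mathcal F$ be generated by the $\mathsf G$-coordinate, and let $z$ consist of the first $N$ auxiliary coordinates. Then Assumption A holds, and $z$ is standard Gaussian under the lifted target.

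If $f$ is a function on $\mathsf G$, the element $\varphi^f$ constructed on $\mathsf G$ has the defining properties of Lemma 8 on the lift too. Hence $\varphi^f\in\mathcal W_{\mathcal F}$, and the last term of (10) vanishes.

Choose refining finite partitions $\mathcal P_j$ that generate the $\sigma$-algebra of $\mathsf G$. Carry out Steps 1–3 with $\mathcal P_j$ and $\delta=1/j$, and call the resulting constant $L_j$. Choose integers $0=n_1<n_2<\cdots$ with
$$n_j\ge4n_{j-1},\qquad n_j\ge j^2(L_1+\dots+L_j)^2\qquad(j\ge2).$$
Our scheme uses the $j$th family at steps $n_j+1,\dots,n_{j+1}$. It does not depend on $f$.

Fix $f$, and let $M_n$ be the martingale obtained by concatenating the increments in (6) over the blocks. By (7), $\|M_n\|_2^2/n\to v_\star(f)$.

Let $g$ be constant on the cells of some $\mathcal P_{j_0}$. Every block starts in stationarity, so (10) applies to each block $l\ge j_0$ and to its initial segments. The earlier blocks contribute $O(1)$. Suppose $n_j<n\le n_{j+1}$. The terms of (10) without the factor $\sqrt n$ add up to $O(\sqrt n/j)$, and block $l<j$ has length at most $4^{l+1-j}n$. With $\theta_l=3\varepsilon_f(g)+(4\|f\|_{-1}+\|g\|_\infty)/l$, we obtain
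$$\frac{\|S_n(f)-M_n\|_2}{\sqrt n}\le o(1)+\theta_j+\sum_{l<j}2^{l+1-j}\theta_l\longrightarrow9\,\varepsilon_f(g).$$
Such functions $g$ are dense in $L^2(\pi)$, so $\varepsilon_f(g)$ can be made arbitrarily small. Hence $\|S_n(f)\|_2^2/n\to v_\star(f)$. ∎

**Step 5: proof of Theorem 3(iii).** We now find $z$ inside $\mathsf G$ itself. Fix $f$, a simple function $g$ and $\delta\in(0,1]$, and let $\mathcal P$ consist of the level sets of $g$. Fix $N$, $L$ and $p$ as in Step 3. Then choose a simple function $g'$ with $\|\varphi^f-Dg'\|\le\delta\sqrt p$.

Let $\mathcal F$ be generated by the countable common refinement of $\mathcal P$, the level sets of $g'$ and the shells $\{q^i<\varpi\le q^{i+1}\}$. On each cell, $\nu$ and $\pi$ are finite and atomless. By Lyapunov's convexity theorem, every measurable subset of a cell can be split into two parts that have equal $\nu$-measure and equal $\pi$-measure. Repeated halving gives, on each cell of positive measure, a sequence of bits that are independent and fair under both normalized measures. From these bits we build a map $z$ that is standard Gaussian in $\mathbb R^N$ under both.

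Every $\mathsf G_i$ is a union of cells. So Assumption A holds, and $z$ is standard Gaussian under $\pi$. Since $Dg'\in\mathcal W_{\mathcal F}$, (7) and (10) give
$$\operatorname{var}(H,f)^{1/2}\le\big(v_\star(f)+\delta^2\|f\|_{-1}^2\big)^{1/2}+3\varepsilon_f(g)+\delta\big(4\|f\|_{-1}+\|g\|_\infty+4\big).$$
Let first $\delta\to0$ and then $\varepsilon_f(g)\to0$. ∎

## 4 Examples

### 4.1 Lifted Metropolis as Hybrid Slice Sampling

A Metropolis step with a $\nu\otimes\rho$-reversible proposal is a hybrid step whose on-slice kernel accepts the proposal exactly when it lies in the slice [PRSW, Section 4.1]. We may follow it by any $\rho$-preserving update of the auxiliary variable, such as a flip or a partial refreshment. The composed on-slice kernel is still invariant.

For instance, the guided walk [Gu98] proposes $(x,v)\mapsto(x+v,-v)$ and then flips the velocity $v$. Deterministic scans of Metropolis steps are also hybrid schemes, when each accept/reject decision is counted as one step. Theorem 3(i), Theorem 4 and Corollary 5 apply to all these algorithms. One consequence requires no knowledge of $U$.

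**Corollary 10.** *Let $V=-\log\varpi$ and $\varsigma^2=\operatorname{Var}_\pi(V)<\infty$. For every hybrid scheme and all weights with sum one,*
$$\operatorname{Var}\Big(\sum_{j=0}^na_jV(X_j)\Big)\ge\frac{\varsigma^4}{\varsigma^2+n}.$$

*Proof.* Apply Proposition 6 with $f=V-\pi(V)$ and $h(t)=-\log t-\pi(V)-1$. The variable $\log(\varpi(X)/T)$ is standard exponential and independent of $X$. So $u=f$ and $\sigma^2=1$. ∎

The autocorrelation time of $V$ is therefore at least $\varsigma^2$, which is proportional to $d$ for a product of $d$ identical factors. This is an analogue, without reversibility, of the Li–Sokal bound for the Swendsen–Wang algorithm [LS89].

### 4.2 Gaussian targets

Let $\nu$ be Lebesgue measure on $\mathbb R^d$ with $d\ge2$, and let $V(x)=|x|^2/2$. Put $\kappa=d/2$ and $f=V-\kappa$. Under $\pi$, the potential $V$ has the Gamma($\kappa$) law, so $\|f\|^2=\kappa$.

With $s=-\log t$, the variable $(V/s)^\kappa$ is uniform on $(0,1)$ under $\nu_t$. Hence $\nu_t(V)=\kappa s/(\kappa+1)$, and
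$$Uf=\frac{\kappa}{\kappa+1}f,\qquad\operatorname{var}(U,f)=\kappa(2\kappa+1),\qquad v_\star(f)=\kappa^2 .$$

**Example 11 (exact sampling in $\lceil d/2\rceil$ steps).** Let $H_t$ send $x$ to
$$(x_3,\dots,x_d,\ r\cos\vartheta,\ r\sin\vartheta),\qquad r^2=-2\log t-|x|^2,$$
where $\vartheta$ is a uniform angle. If $x\sim\nu_t$, then $(x,r\cos\vartheta,r\sin\vartheta)$ is uniform on a sphere in $\mathbb R^{d+2}$. Deleting any two coordinates gives the uniform law on the ball, so $H_t$ preserves $\nu_t$.

In Algorithm 1, $r^2/2=\log(\varpi(x)/T)$ is standard exponential. The two new coordinates are thus independent standard Gaussians, and $H^{\lceil\kappa\rceil}(x,\cdot)=\pi$ for every $x$.

No hybrid scheme achieves this in fewer steps, because Corollary 5(ii) and the eigenfunction $f$ give $1/(n+1)\le\gamma\le1/(\kappa+1)$. In the other direction, the example yields $\gamma\ge1/(\lceil\kappa\rceil+1)$, in line with the estimates of [Sc23].

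For even $d$, the value $V(X_j)$ is a moving sum of $\kappa$ independent standard exponentials. Hence $\operatorname{var}(H,f)=\kappa^2=v_\star(f)$. Averaging the independent values $f(X_0),f(X_\kappa),\dots,f(X_{l\kappa})$ gives variance $\kappa/(l+1)=\langle f,R_{l\kappa}f\rangle$. So equality occurs in Theorem 4 and in Corollary 5(ii).

Reversible samplers fall short of this optimum by a constant factor. Let $\zeta(2)=\sum_{j\ge1}j^{-2}\approx1.645$.

**Proposition 12.** *As $d\to\infty$, the infimum of $\operatorname{var}(H,f)$ over $\pi$-reversible plain hybrid samplers is $(1+o(1))\operatorname{var}(U,f)/\zeta(2)$.*

*Proof.* Let $A_t$ send $x\ne0$ to a point $y$ with uniform direction and $V(y)^\kappa=s^\kappa-V(x)^\kappa$, and let it fix $0$. This kernel is $\nu_t$-reversible. It makes $V(y)$ a decreasing function of $V(x)$, so it minimizes their covariance among all couplings. The associated hybrid kernel $A$ therefore satisfies $\mathcal E(H,f)\le\mathcal E(A,f)$ for every plain $H$.

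Appendix B shows that
$$(\mathrm{Id}-A)f=\zeta(2)f/\kappa+r,\qquad\|r\|=O(1/\kappa). \tag{11}$$
Thus $\mathcal E(A,f)\to\zeta(2)$. For reversible $H$, testing (2) with multiples of $f$ gives
$$\operatorname{var}(H,f)\ge\frac{2\kappa^2}{\mathcal E(A,f)}-\kappa=(2+o(1))\frac{\kappa^2}{\zeta(2)} .$$

Conversely, take $H=(1-\kappa^{-1/2})A+\kappa^{-1/2}U$. Then $(\mathrm{Id}-H)f=(\zeta(2)+o(1))f/\kappa+r'$, where $r'\in L^2_0(\pi)$ and $\|r'\|=O(1/\kappa)$. By Example 11, $\mathcal E(H,F)\ge\kappa^{-1/2}\|F\|^2/(\kappa+2)$ on $L^2_0(\pi)$, so $\|r'\|_{-1,H}^2=O(\kappa^{-1/2})$. Also $\|(\mathrm{Id}-H)f\|^2_{-1,H}=\mathcal E(H,f)\to\zeta(2)$. The triangle inequality gives $\|f\|_{-1,H}^2=(1+o(1))\kappa^2/\zeta(2)$, and (2) completes the proof. ∎

Together with the dominance theorem of [PRSW] for positive kernels, this determines the best autocorrelation time of the potential in each class of plain samplers.

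| On-slice kernels | Infimum of the autocorrelation time of $V$ |
|---|---|
| reversible and positive | $d+1$ |
| reversible | $(1+o(1))\,d/\zeta(2)$ |
| invariant | $d/2$ |

## A Proofs of the two tools

*Proof of Lemma 1.* Let $F=((1+1/n)\mathrm{Id}-P)^{-1}r$. Then
$$\|F\|^2/n+\mathcal E(P,F)=\langle r,F\rangle\le\theta\,\mathcal E(P,F)^{1/2}.$$
Hence $\mathcal E(P,F)\le\theta^2$ and $\|F\|\le\theta\sqrt n/2$. Write
$$S_n(r)=\frac{S_n(F)}n+F(X_0)-F(X_n)+\sum_{k=1}^n\big(F(X_k)-PF(X_{k-1})\big).$$
The last sum is a martingale whose increments have variance at most $2\mathcal E(P,F)$. So $\|S_n(r)\|_2\le3\|F\|+\theta\sqrt{2n}\le3\theta\sqrt n$. ∎

*Proof of Lemma 2.* Put $\xi=\eta/L$ and $\beta=b/L\le1$. The laws of $Z\pm\xi$ have densities
$$\varrho_\pm(y)=\mathbb E\exp\big(\pm\xi\cdot y-|\xi|^2/2\big)$$
with respect to the standard Gaussian measure $\Gamma$. By Jensen's inequality, $\varrho_\pm\ge e^{-1/2}$.

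Let $\xi'$ be an independent copy of $\xi$. Since $\mathbb E[\xi\cdot\xi']=0$ and $|\sinh s-s|\le|s|^3/4$ on $[-1,1]$,
$$\int(\varrho_+-\varrho_-)^2\,d\Gamma=4\,\mathbb E\sinh(\xi\cdot\xi')\le\beta^6 .$$
For $F\in C^1$, the Gaussian Poincaré inequality now gives
$$\Big|\int F(\varrho_+-\varrho_-)\,d\Gamma\Big|\le\beta^3\Big(\int|\nabla F|^2d\Gamma\Big)^{1/2}\le e^{1/4}\beta^3\Big(\int|\nabla F|^2\varrho_+\,d\Gamma\Big)^{1/2}.$$
Peyre's inequality [Pe18, Theorem 1] states that
$$W_2(\mu,\mu')\le2\sup\Big\{\Big|\int F\,d(\mu-\mu')\Big|:F\in C^1,\ \int|\nabla F|^2d\mu\le1\Big\}.$$
Thus $W_2(Z+\xi,Z-\xi)\le2e^{1/4}\beta^3\le3\beta^3$. Scaling by $L$ proves the lemma. ∎

## B Proof of the expansion (11)

Given $V(x)=v$, we have $s=v+E$ with $E$ standard exponential. Substitute $E=v(e^{y/\kappa}-1)$, and put $u=v/\kappa$ and $\ell(y)=\log(e^y-1)\le y$. The new value of the potential is then $ve^{\ell(y)/\kappa}$, so
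$$(\mathrm{Id}-A)f(x)=u^2\int_0^\infty\kappa\big(1-e^{\ell(y)/\kappa}\big)\,e^{y/\kappa}\exp\big(-u\kappa(e^{y/\kappa}-1)\big)\,dy .$$
Taylor's formula gives
$$\big|\kappa(1-e^{\ell/\kappa})+\ell\big|\le\frac{\ell^2e^{y/\kappa}}{2\kappa},\qquad0\le e^{y/\kappa}-1\le\frac{ye^{y/\kappa}}\kappa,\qquad0\le\kappa(e^{y/\kappa}-1)-y\le\frac{y^2e^{y/\kappa}}{2\kappa}.$$
For $u\in[\frac12,2]$ and $\kappa\ge8$, the integrand therefore differs from $-\ell(y)e^{-uy}$ by at most $\kappa^{-1}(\ell^2+|\ell|(y+y^2))e^{-y/4}$. This error has integral $O(1/\kappa)$. Using $\ell(y)=y-\sum_{j\ge1}e^{-jy}/j$, we obtain, uniformly for $u\in[\frac12,2]$,
$$(\mathrm{Id}-A)f(x)=\psi(u)+O(1/\kappa),\qquad\psi(u)=u^2\sum_{j\ge1}\frac1{j(j+u)}-1 .$$
The function $\psi$ is smooth, with $\psi(1)=0$ and $\psi'(1)=2-\sum_j\frac1{j(j+1)^2}=\zeta(2)$. Since $u-1=f/\kappa$ and $\|f^2\|=O(\kappa)$, the remainder $r$ in (11) has norm $O(1/\kappa)$ on the event $\{\frac12\le u\le2\}$.

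The complementary event has probability exponentially small in $\kappa$, and $\|r\|_{L^4(\pi)}=O(\kappa)$ because $A$ is a contraction on $L^4(\pi)$. By Hölder's inequality its contribution is negligible. ∎

## References

- [AL21] C. Andrieu, S. Livingstone. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.* 49, 2021.
- [ALPW22] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 2022.
- [ALV18] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 2018.
- [CLP99] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- [CN22] H.-B. Chen, J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Anal.* 56, 2022.
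- [DHN00] P. Diaconis, S. Holmes, R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10, 2000.
- [EL24] A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
- [GM24] P. Gagnon, F. Maire. Theoretical guarantees for lifted samplers. arXiv:2405.15952.
- [GRW26a] M. Gao, G. O. Roberts, A. Q. Wang. Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.
- [GRW26b] M. Gao, G. O. Roberts, A. Q. Wang. Limitations of nonreversible lifts for subgeometric diffusions. arXiv:2611.18548.
- [Gu98] P. Gustafson. A guided walk Metropolis algorithm. *Stat. Comput.* 8, 1998.
- [Ho85] W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. *Phys. Rev. A* 31, 1985.
- [KJQ26] Y. Kwon, G. Jones, Q. Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.
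- [KLO12] T. Komorowski, C. Landim, S. Olla. *Fluctuations in Markov Processes*. Springer, 2012.
- [KV86] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
- [LR24] K. Łatuszyński, D. Rudolf. Convergence of hybrid slice sampling via spectral gap. *Adv. Appl. Probab.* 56, 2024.
- [LS89] X.-J. Li, A. D. Sokal. Rigorous lower bound on the dynamic critical exponents of the Swendsen–Wang algorithm. *Phys. Rev. Lett.* 63, 1989.
- [LZ88] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- [Ne03] R. M. Neal. Slice sampling. *Ann. Statist.* 31, 2003.
- [Ne20] R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.
- [Ow97] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1997.
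- [Pe18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018; arXiv:1104.4631.
- [PRSW] S. Power, D. Rudolf, B. Sprungk, A. Q. Wang. Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678.
- [QJW] Q. Qin, N. Ju, G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.
- [RU18] D. Rudolf, M. Ullrich. Comparison of hit-and-run, slice sampler and random walk Metropolis. *J. Appl. Probab.* 55, 2018.
- [Sc23] P. Schär. Wasserstein contraction and spectral gap of slice sampling revisited. *Electron. J. Probab.* 28, 2023.
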